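\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gturn}{\hat g_{\mathrm{turn}}}
\newcommand{\gtraj}{\hat g_{\mathrm{traj}}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\rdist}{\rho_{\mathrm{dist}}}
\newcommand{\one}{\mathbf 1}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The Floor Beneath the Routine:\\
Sharp Signal Dilution Laws for Multi-Turn Agent Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

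\begin{document}
\maketitle

\begin{abstract}
A critic lets a multi-turn agent ignore the turns that do not matter. Pernot and Retault showed that this improves the gradient signal-to-noise ratio (SNR) by $\Theta(\rho^{-1/2})$, where $\rho$ is the fraction of critical turns. Their result keeps the number of critical turns fixed, requires every other turn to be exactly routine, and assumes that routine noise accumulates linearly. We remove all three restrictions. For bounded, non-degenerate scores and advantages, the gain that a task guarantees is $\Theta(\rho_1^{-1/2})$, where $\rho_1=\E(\sum_t|A_t|)^2/T\le\frac32\rho$ is an \emph{effective decision density} built from the true advantages. This is tight task by task, and it gives the sharp law for approximately routine states, which was left open. It also shows that $\rho^{-1/2}$ is a floor and not a ceiling: the gain can be of order $\sqrt T$ at $\rho=1$. For REINFORCE, RLOO and binary-reward GRPO we prove an explicit lower bound whose two constants are optimal over this family. It shows that the law survives down to exponentially small success probabilities and locates the threshold where it can fail.
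\end{abstract}

\section{Introduction}

An agent trained from a terminal reward has to work out which of its actions earned that reward. Turn-level methods such as PPO \citep{ppo} consult a critic at each step. Trajectory-level methods such as GRPO \citep{grpo} save the cost of the critic by giving all actions of a rollout the same weight. \citet{pernot} traced the price of this saving to \emph{signal dilution}: a turn that leaves the return distribution unchanged adds noise to the trajectory-level gradient and none to the turn-level one. They proved an SNR ratio of $\Theta(\rho^{-1/2})$ in the decision density $\rho$, and read it as an upper envelope on the benefit of a critic.

Their theorem pads a fixed task with exactly routine turns, which leaves two questions. Consider an agent carrying out a long literature search. Rewording one query hardly changes its chance of success, but it does change it, so every turn is formally critical. How small must an effect be before the turn counts as routine? \citet{pernot} single this out as their main open theoretical problem. A longer search also contains more real decisions. When the number of decisions is fixed, $\rho^{-1/2}$ is proportional to the square root of the horizon $T$. Which of the two describes the gain once they differ?

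Both questions are answered by two norms of the sequence of true advantages. Its $\ell^1$ norm defines a density $\rho_1\le\frac32\rho$, and its $\ell^2$ norm a density $\rho_2\le1/(4T)$. Every non-degenerate parametrization of the policy gains at least a constant times $\rho_1^{-1/2}$ from a perfect critic. On a given task, every order of gain between $\rho_1^{-1/2}$ and $\rho_2^{-1/2}$ is attained by some parametrization. The task therefore sets a floor, and the way parameters are shared across turns decides how far above it the gain lies.

\paragraph{Contributions.}
We (i) prove that every bounded, non-vanishing trajectory-level weight has gradient variance $\Theta(T)$, whether or not routine states exist; (ii) determine the guaranteed gain of a task, uniformly in the number of critical turns and in the parameter dimension; (iii) show that per-turn effects of size $\varepsilon$ add $\varepsilon^2T$ to the density, and that this is sharp; (iv) give an SNR inequality with optimal constants and a sharp threshold for rare rewards; (v) replace the earlier accumulation assumption by a necessary and sufficient condition, and treat biased critics; (vi) solve a softmax version of the Diluted Doors environment in closed form.

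\section{Preliminaries}

\subsection{Environment model}

We use a finite MDP with horizon $T$ and terminal reward $R=R(s_T)\in[0,1]$. The state $s_t$ records the whole history, as an LLM context does. Any finite-horizon MDP can be rewritten this way without changing its values or the estimators below.

A \emph{task} is an MDP together with a policy $\pi$. It determines $J=\E R$ and the advantages $A_t=Q^\pi(s_t,a_t)-V^\pi(s_t)$ for $0\le t<T$. We assume that these are not all almost surely zero. A \emph{parametrization} is a differentiable family $\pi_\theta$, $\theta\in\mathbb R^d$, with locally constant support, that equals $\pi$ at the current parameter. Its scores $u_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ satisfy $\E[u_t\mid s_t]=0$. Conversely, any vectors $u(s,a)$ with this property are the scores at $\theta=0$ of $\pi_\theta(a\mid s)\propto\pi(a\mid s)e^{\langle\theta,u(s,a)\rangle}$.

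\subsection{Trajectory-level and turn-level estimators}

Let $\Phi_t=\sum_{r<t}u_r$ and $\Phi=\Phi_T$. Following \citet{pernot}, we compare
\[
  \gturn=\sum_{t<T}A_tu_t
  \qquad\text{and}\qquad
  \gtraj=\hat A\,\Phi .
\]
Here $\hat A$ is a function of the returns of $G\ge1$ independent rollouts, one of which is the trajectory $\tau$ being scored.

We call $\hat A$ \emph{affine} if $\E[\hat A\mid\tau]=\beta(R-b)$ for constants $\beta\ne0$ and $b$. REINFORCE with a constant baseline \citep{williams} and RLOO \citep{rloo} are affine with $\beta=1$. For binary rewards, every rule with nonzero expected gradient is affine, including GRPO.

\subsection{Gradient Signal-to-Noise Ratio}

For a random vector, put $\Var[\hat g]=\E\|\hat g-\E\hat g\|^2$ and $\SNR(\hat g)=\|\E\hat g\|/\sqrt{\Var[\hat g]}$. This is the pooled SNR of \citet{pernot}. Their coordinate-wise SNR is the case $d=1$, so our results cover both.

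\begin{definition}[Gain]
The \emph{gain} of the critic is $\Gamma=(\Var[\gtraj]/\Var[\gturn])^{1/2}$, with $\Gamma=\infty$ if the denominator vanishes.
\end{definition}

When both expected gradients are nonzero,
\[
  \frac{\SNR(\gturn)}{\SNR(\gtraj)}=\frac{\Gamma}{\kappa},
  \qquad \kappa=\frac{\|\E\gtraj\|}{\|\E\gturn\|}.
\]
For affine rules $\kappa=|\beta|$ under every parametrization (Section~\ref{sec:decomp}). In particular, \textbf{the gain equals the SNR ratio for REINFORCE and RLOO}. A non-affine rule estimates the gradient of a different objective, so $\kappa$ must be controlled separately. Assumption A1 of \citet{pernot} does this by requiring both signals to be $\Theta(1)$.

\section{The Signal Dilution Problem for General Tasks}

\subsection{Approximately Routine States and Effective Decision Density}

A state is \emph{routine} if the conditional law of $R$ is the same after every supported action, and \emph{critical} otherwise. The decision density is $\rho=\bar C/T$, where $\bar C$ is the expected number of critical states visited \citep{pernot}. We relax both notions.

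\begin{definition}[Approximately routine state]
A state $s$ is \emph{$\varepsilon$-routine} if $\E[A_t^2\mid s_t=s]\le\varepsilon^2$. We write $\rho(\varepsilon)$ for the expected fraction of turns whose state is not $\varepsilon$-routine.
\end{definition}

A state is $\varepsilon$-routine whenever its conditional return laws are within $\varepsilon$ of each other in total variation or Wasserstein distance. Also $\rho(0)\le\rho$.

\begin{definition}[Effective decision densities]
\[
  \rho_1=\frac1T\,\E\Big(\sum_{t<T}|A_t|\Big)^2,
  \qquad
  \rho_2=\frac1T\,\E\sum_{t<T}A_t^2 .
\]
\end{definition}

These depend only on the task and involve no threshold.

\subsection{Martingale Gradient Decomposition}
\label{sec:decomp}

The advantages are among the orthogonal increments of the martingale $V^\pi(s_0),Q^\pi(s_0,a_0),V^\pi(s_1),\dots,R$. Hence
\begin{equation}
  \E\sum_tA_t^2\le\Var[R],
  \qquad
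  \E\Big[\sum_{t\ge r}A_t^2\,\Big|\,s_r\Big]\le\Var[R\mid s_r]\le\tfrac14 .
  \label{eq:budget}
\end{equation}
Let $A_t^f$ denote the advantage for the reward $f(R)$. If a vector $H$ is determined by $s_t$, conditioning on $(s_t,a_t)$ and using $\E[u_t\mid s_t]=0$ gives
\begin{equation}
  \E[f(R)\langle u_t,H\rangle]=\E[A_t^f\langle u_t,H\rangle].
  \label{eq:transfer}
\end{equation}
In particular $\E\gturn=\E[R\Phi]=\nabla J$, and $\E\gtraj=\beta\nabla J$ for affine rules. These facts are standard. The next lemma relates the effective densities to the count of critical turns.

\begin{lemma}[Density comparison]
\label{lem:density}
Every task satisfies $\rho_2\le\rho_1\le T\rho_2\le\frac14$ and, for every $\varepsilon\ge0$,
\[
  \sqrt{\rho_1}\le\sqrt{\tfrac32\rho(\varepsilon)}+\varepsilon\sqrt T .
\]
In particular $\rho_1\le\frac32\rho$.
\end{lemma}

\begin{proof}
The first chain follows from Cauchy--Schwarz and \eqref{eq:budget}. Let $I_t$ indicate that $s_t$ is not $\varepsilon$-routine, and set
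\[
  N=\E\sum_tI_t,\qquad B_t=I_t|A_t|,\qquad S_t=\sum_{r<t}B_r,\qquad x^2=\E S_T^2 .
\]
Since $s_r$ determines $S_r$ and $S_{r-1}$, summation by parts and \eqref{eq:budget} give
\[
  \E\sum_tB_t^2S_t^2=\sum_{r=1}^{T-1}\E\Big[(S_r^2-S_{r-1}^2)\sum_{t\ge r}B_t^2\Big]\le\frac{x^2}4 .
\]
Also $\E\sum_tB_t^2\le N/4$. By Cauchy--Schwarz over trajectories and turns,
\[
  x^2=\E\sum_tB_t^2+2\,\E\sum_tI_tB_tS_t\le\frac N4+x\sqrt N .
\]
Thus $x\le\frac{1+\sqrt2}2\sqrt N\le\sqrt{3N/2}$. Each remaining term $(1-I_t)|A_t|$ has $L^2$ norm at most $\varepsilon$. Minkowski's inequality gives $\sqrt{T\rho_1}\le x+\varepsilon T$, and $N=T\rho(\varepsilon)$.
\end{proof}

\subsection{Dilution Without Routine States}

Rescaling $\theta$ or $\hat A$ does not change an SNR, so we normalize the upper bounds below to one.

\begin{assumption}[B1 -- Bounded scores and exploration]
Almost surely, $\|u_t\|\le1$ and $\E[\|u_t\|^2\mid s_t]\ge\lambda>0$ for all $t$.
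\end{assumption}

\begin{assumption}[B2 -- Non-vanishing weight]
$|\hat A|\le1$ almost surely, and $\E\hat A^2\ge\omega>0$.
\end{assumption}

B1 concerns one state at a time, and B2 concerns only the law of the weight. By contrast, Assumption A2(c) of \citet{pernot} postulates that the accumulated routine score still has linear energy after conditioning on the returns. Here the joint law of weight and scores is unrestricted.

\begin{lemma}[Linear trajectory-level variance]
\label{lem:linear}
Put $\eta=2\omega(\omega/2)^{10/\lambda}$, $c^2=\frac\eta4e^{-20/\eta}$ and $T_0=64/\eta$. Under B1 and B2, for $T\ge T_0$,
\[
  c^2\,T\le\Var[\hat A\Phi]\le T .
\]
This holds for any random variable $\hat A$, even one that depends on the whole trajectory. Proof in Appendix~\ref{app:linear}.
\end{lemma}

\paragraph{Interpretation.}
No scalar reweighting satisfying B2 avoids linear variance. The constants are poor because they must cover adversarial weights. For RLOO, conditioning on $\tau$ gives $\Var[\gtraj]\ge\lambda T\,\Var[R]/(G-1)$ at every horizon. Section~\ref{sec:constants} gives good constants that do not degrade with $G$.

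\subsection{Structural SNR Scaling}

\begin{theorem}[Structural scaling for general tasks]
\label{thm:main}
Fix a task with $T\ge T_0$ and a weight satisfying B2, with $c$ and $T_0$ as in Lemma~\ref{lem:linear}.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Floor.} Every parametrization satisfying B1 has
\[
  \Gamma\ge c\,\rho_1^{-1/2}\ge c\sqrt{2/3}\;\rho^{-1/2}.
\]
\item \textbf{Weakly aligned scores.} If also the Gram matrix $(\langle u_t,u_r\rangle)_{t,r}$ has operator norm at most $\Lambda$ almost surely, then
\[
  \Gamma\ge c\,(\Lambda\rho_2)^{-1/2}\ge2c\sqrt{T/\Lambda}.
\]
\item \textbf{Tightness on each task.} Suppose that the first turn is routine, that $\pi(a\mid s)\le1-2\alpha$ for all $s,a$, and that $\lambda\le\alpha/4$. For every $r\in[\rho_2,\rho_1]$ there is a parametrization with $d=1$ and $\nabla J\ne0$ that satisfies B1 and
\[
  \tfrac c4\,r^{-1/2}\le\Gamma\le6\alpha^{-3/2}\,r^{-1/2}.
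\]
\end{enumerate}
In the setting of (iii), the infimum over parametrizations satisfying B1 is therefore
\[
  \inf\Gamma=\Theta(\rho_1^{-1/2}),
\]
with constants depending only on $\lambda,\omega,\alpha$. Proof in Appendix~\ref{app:main}.
\end{theorem}

\paragraph{Sketch.}
Lemma~\ref{lem:linear} fixes the numerator of $\Gamma$, so only the turn-level variance matters. It is at most $T\rho_1$ by the triangle inequality. For the converse, we align a scalar score with the advantage at every state and attach a sign to each state. Random signs make the turns cancel, leaving variance at most $T\rho_2$. Coherent signs make them add, and flipping them according to the first action turns their sum into variance. Changing one sign at a time passes through every scale in between. A routine first turn can always be arranged by prepending one.

\paragraph{Lower-envelope reading.}
Under Assumption A1 of \citet{pernot} with $\bar C$ fixed, $\kappa$ and $\Var[\gturn]$ are $\Theta(1)$, and we recover their $\Theta(\rho^{-1/2})$. Once $\bar C$ may grow, the lower half of that law remains true and the upper half does not. A policy with separate parameters at each depth has $\Lambda\le1$, so it gains $\Omega(\sqrt T)$ even at $\rho=1$. This is consistent with their proposition, but it rules out reading $\rho^{-1/2}$ as an upper envelope across tasks.

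\begin{corollary}[Approximately routine states]
\label{cor:approx}
Under B1 and B2, for $T\ge T_0$ and every $\varepsilon\ge0$,
\[
  \Gamma\ge c\,\big(3\rho(\varepsilon)+2\varepsilon^2T\big)^{-1/2}.
\]
Conversely, let $\lambda\le1/16$, $r\in[1/T,1]$ and $\varepsilon\le T^{-1/2}$. There are a task with binary reward, $J=1/2$ and $\rho(\varepsilon)\le r$, and a parametrization satisfying B1, for which $\Gamma=O\big((r+\varepsilon^2T)^{-1/2}\big)$ with an absolute constant. The converse also holds if approximate routineness is measured in total variation. Proof in Appendix~\ref{app:approx}.
\end{corollary}

With $C$ substantial decisions, the guarantee of order $\sqrt{T/C}$ thus tolerates effects $\varepsilon=O(\sqrt C/T)$ at the other turns, and no more. A threshold that does not shrink with the horizon cannot support the law.

\subsection{Sharp Constants and Rare Rewards}
\label{sec:constants}

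On hard tasks nearly all rollouts fail, and $\omega$ tends to zero. The next result needs neither B2 nor a long horizon.

\begin{theorem}[Explicit SNR inequality]
\label{thm:explicit}
Suppose that every trajectory visits at most $C\in\{1,\dots,T\}$ critical states, and put $\rmax=C/T$. Assume $\|u_t\|\le1$, $\nabla J\neq0$, and $\E[\|u_t\|^2\mid s_t]\ge\lambda$ at routine states. Let
\[
  L=\log\Big(1+\frac1{\Var[R]}\Big),
  \qquad
  \ell=\sqrt{\lambda\,(\rmax^{-1}-1)}-\sqrt{2L}.
\]
If $\ell\ge1$, then every affine rule, at every group size, satisfies
\[
  \SNR(\gturn)\ge\ell\cdot\SNR(\gtraj).
\]
Both constants are optimal. For each $\lambda\in(0,1]$, with $\hat A=R-J$:
\begin{enumerate}[label=(\alph*),nosep]
\item there are instances with $C=1$ and $\Var[R]=\frac14$ whose SNR ratio is arbitrarily close to $\sqrt{\lambda(T-1)+1}$;
\item there is a sequence of instances with $\rmax\to0$ and $\rmax L\to\lambda/2$ whose SNR ratio is at most $3$.
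\end{enumerate}
Proof in Appendix~\ref{app:explicit}.
\end{theorem}

\paragraph{Interpretation.}
For a binary reward and small $J$, $L=\log(1/J)+o(1)$. As $\rmax\to0$, the ratio is $\Omega(\rmax^{-1/2})$ whenever $\limsup\rmax\log(1/J)<\lambda/2$. At the value $\lambda/2$ it can collapse to a constant. The law therefore \textbf{persists down to success probabilities of about $e^{-\lambda/(2\rmax)}$}. At that point, conditioning on success can bias the critical actions enough to cancel the routine scores.

At low density we can also identify the leading term of the variance. Let $\rdist$ be the supremum of $\rho_1$ over the rewards $f(R)$ with $f:[0,1]\to[0,1]$. Lemma~\ref{lem:density} gives $\rdist\le\min\{\frac14,\frac32\rho\}$, and $\rdist=\rho_1$ for binary rewards.

\begin{proposition}[Leading-order variance]
\label{prop:leading}
Assume only $\|u_t\|\le1$ and $|\hat A|\le1$. For a state baseline with $|b(s)|\le1$, let $\hat g_b=\sum_t(\hat A-b(s_t))u_t$. Then
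\[
  \Big|\Var[\hat g_b]-\E\sum_t(\hat A-b(s_t))^2\|u_t\|^2\Big|\le22\,T\sqrt{\rdist}.
\]
For $b=0$, that is, for $\gtraj$, the constant is $6$. Proof in Appendix~\ref{app:leading}.
\end{proposition}

With $\bar C$ fixed the error is $O(\sqrt T)$. So for bounded scores, under Assumption A1 of \citet{pernot}, their law holds \emph{if and only if} $\E[\hat A^2\sum_t\|u_t\|^2]=\Omega(T)$. This one condition replaces the three parts of their A2.

\subsection{Imperfect Critic Regime}

Suppose that the critic reports $A_t+\zeta_t$, which adds $Z=\sum_t\zeta_tu_t$ to $\gturn$. To account for bias, we measure its noise by mean squared error:
\[
  \widetilde\Gamma^2=\frac{\Var[\gtraj]}{\E\|\gturn+Z-\nabla J\|^2}.
\]

\begin{proposition}[Unbiased and biased critics]
\label{prop:critic}
Assume B1, B2 and $T\ge T_0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\E[Z\mid\tau]=0$ and $\E\|Z\|^2=T\sigma^2$, then $\widetilde\Gamma\ge c\,(\rho_1+\sigma^2)^{-1/2}$.
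\item If only $\E\sum_t\zeta_t^2\le T\sigma^2$, then $\widetilde\Gamma\ge c\,(2\rho_1+2T\sigma^2)^{-1/2}$.
\end{enumerate}
Both orders are attained on every task covered by Theorem~\ref{thm:main}(iii), the second by a deterministic critic. Proof in Appendix~\ref{app:critic}.
\end{proposition}

\paragraph{Interpretation.}
Part (i) extends the imperfect-critic law of \citet{pernot} to general tasks. Part (ii) covers the systematic errors they exclude. In the worst case, such errors must be smaller by a factor $\sqrt T$ to preserve the same gain.

\section{Diluted Doors Revisited}

\paragraph{Environment design.}
In the Diluted Doors environment of \citet{pernot}, $C$ of the $T$ depths have one correct door, and $R$ is the fraction of these doors chosen. We take $K\ge3$ actions per turn, the uniform policy and $\hat A=R-J$. The logits at depth $t$ are $W_t\theta$ with $W_tW_t^\top=I_K$, which includes both shared and separate logits. Put $\gamma_t=\E[A_tu_t]$ and $\chi=\|\sum_t\gamma_t\|^2/\sum_t\|\gamma_t\|^2\in[0,C]$.

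\begin{proposition}[Exact gain]
\label{prop:doors}
In this model,
\[
  \Gamma^2=\frac{(K-1)T+\chi-2}{K-2}.
\]
Separate logits give $\chi=1$, so that the gain depends on $T$ and not on $C$. Proof in Appendix~\ref{app:doors}.
\end{proposition}

\paragraph{Interpretation.}
For $K=4$ and $\chi=1$ the formula has no free parameter. It can be compared with the published measurements at $C=4$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\rho$ & $T$ & $\sqrt{(3T-1)/2}$ & Measured by \citet{pernot}\\
\midrule
$1$ & $4$ & $2.35$ & $2.30$\\
$1/51$ & $204$ & $17.48$ & $17.41$\\
$1$ & $204$ & $17.48$ & not measured\\
\bottomrule
\end{tabular}
\end{center}
Their experiment uses a transformer and group normalization, so the agreement is an observation and not a consequence of the proposition. The last row is the experiment that would separate horizon from density.

\section{Related Work}

\paragraph{Gradient signal-to-noise ratio.}
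\citet{roberts} related policy-gradient SNR to learning performance. The closest work is \citet{pernot}, to whom we owe routine states, decision density and the comparison studied here. \citet{wei} give the $O(T)$ variance bound for bounded outcome rewards, following \citet{papini}. This is the easy half of Lemma~\ref{lem:linear}. \citet{zheng} and \citet{wang} derive linear growth under simplifying assumptions on the per-turn terms. \citet{song} bound the SNR of reward-only gradients when success is rare. We know of no earlier task-by-task characterization of the ratio, and no earlier threshold of the kind in Theorem~\ref{thm:explicit}.

\paragraph{Turn-level credit assignment.}
The splitting of a return into advantages and transition noise appears in \citet{pan24}, and \citet{pan26} use it to build control variates. \citet{li} studies policy variance at critical forks and the cost of estimating their advantages by rollouts. \citet{ettorre} observe experimentally that the benefit of exact local credit grows with the horizon, and that persistent critic errors do more harm than resampled ones. Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:critic} agree with both findings.

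\paragraph{Martingale variation and localization.}
The quantity $T\rho_1$ is a second-moment version of the martingale variation of \citet{mertens}. The summation by parts in Lemma~\ref{lem:density} is the usual one behind Fefferman-type inequalities \citep{garsia}. Bounding variation by entropy, as in the proof of Theorem~\ref{thm:explicit}, follows \citet{neyman}, and our change of measure is a variant of success conditioning \citep{russo}. Polynomial small-ball bounds for martingales are known \citep{gpz,az,lps}. Appendix~\ref{app:linear} includes a short proof of the dimension-free form we need, and we claim no novelty for that phenomenon.

\section{Discussion}

Under B1 and B2, trajectory-level variance is of order $T$ whatever the structure of the task. Decision density enters through the other estimator: it limits how far the turn-level terms can reinforce each other. A low density is therefore a sufficient reason to expect a large gain from an accurate critic. A high density does not show that the gain is small.

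The results have four limitations. First, we assume bounded scores, which \citet{pernot} do not, so their hypotheses do not formally imply ours. Second, the constants in Theorem~\ref{thm:main} are useful only for orders of growth, while Theorem~\ref{thm:explicit} needs exactly routine states and an almost-sure cap on the critical count. Third, the extremal parametrizations are constructed, and we do not determine where a trained LLM lies above the floor. Fourth, as in the earlier work, we analyze the contribution of one rollout at one policy and prove nothing about training time.

A natural next step is to estimate $\rho_1$, $\rho_2$ and the score Gram matrix on agentic benchmarks. The two densities need only expected returns, and not full return distributions.

\section{Conclusion}

A task guarantees a gain of order $\rho_1^{-1/2}$ from a perfect critic, and no larger order holds for all parametrizations. This determines how routine a turn must be to count as routine, and shows that the $\rho^{-1/2}$ law is a lower envelope. For affine estimators the law holds with explicit, optimal constants until success becomes exponentially rare.

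\section*{Impact Statement}
This is a theoretical study of existing gradient estimators. We foresee no specific risk arising from it.

\appendix

\section{Structural size of the gap}

We write $\|X\|_2=(\E\|X\|^2)^{1/2}$. Two constructions use the following device.

\paragraph{Making the signal nonzero.}
Suppose that $\nabla J=0$, and that $\E[A_tu_t\mid s_t=s]\ne0$ at some state $s$ of positive probability. Multiplying the scores at $s$ by $1-\delta$ makes $\nabla J\ne0$. It leaves the task unchanged, and both variances vary continuously with $\delta$.

\subsection{Linear trajectory-level variance}
\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The upper bound is $\E\hat A^2\|\Phi\|^2\le\sum_t\E\|u_t\|^2\le T$. For the lower bound we show that the score sum is unlikely to be very small, and that its projections are small with probability bounded below.

\emph{Step 1: a Laplace bound.} Let $z\ge8$ and $x\in\mathbb R^d$. Let $u$ be centered with $\|u\|\le1$ and $\E\|u\|^2\ge\lambda$. Hoeffding's lemma, $\E e^Y\le e^{a^2/2}$ for centered $Y$ with $|Y|\le a$, gives
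\[
  \E e^{-4\langle x,u\rangle/z}\le e^{8\|x\|^2/z^2}.
\]
Since $e^{-y}\le1-\frac78y$ on $[0,\frac14]$, we also have $\E e^{-2\|u\|^2/z}\le e^{-7\lambda/(4z)}$. Cauchy--Schwarz and the inequality $\frac1z-\frac4{z^2}\ge\frac1{z+8}$, valid for $z\ge8$, yield
\[
  \E e^{-\|x+u\|^2/z}\le\exp\Big(-\frac{\|x\|^2}{z+8}-\frac{7\lambda}{8z}\Big).
\]
Apply this conditionally at turns $T-1,\dots,0$ with parameters $z,z+8,\dots$. As $\sum_{j<T}(z+8j)^{-1}\ge\frac18\log(1+8T/z)$ and $\frac7{64}\ge\frac1{10}$,
\[
  \E e^{-\|\Phi\|^2/z}\le(1+8T/z)^{-\lambda/10}.
\]
Take $z=8T(\omega/2)^{10/\lambda}$, which is at least $8$ for $T\ge T_0$. The right side is then at most $\omega/2$. Using $y\ge1-e^{-y}$ and B2,
\begin{equation}
  \E\hat A^2\|\Phi\|^2\ge z\,\E\big[\hat A^2(1-e^{-\|\Phi\|^2/z})\big]\ge z\omega/2=2\eta T .
  \label{eq:second}
\end{equation}

\emph{Step 2: a small-ball lower bound.} Let $X_t$ be a real martingale with $X_0=0$ and increments bounded by $1$. We claim that, for $a\ge4$,
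\begin{equation}
  \PP(|X_T|<a)\ge e^{-5T/a^2}.
  \label{eq:ball}
\end{equation}
Define $\varphi(x)=3a/4-x^2/a$ for $|x|\le a/2$, and $\varphi(x)=(a-|x|)_+$ otherwise. Let $u$ be centered with $|u|\le1$.

If $|x|>a/2+1$, then $\varphi$ is convex on $[x-1,x+1]$, so $\E\varphi(x+u)\ge\varphi(x)$. If $|x|\le a/2+1$, then $\varphi(x)\ge a/4$. The function $\varphi(x)+x^2/a$ is convex on $\mathbb R$, so
\[
  \E\varphi(x+u)\ge\varphi(x)-1/a\ge(1-4/a^2)\varphi(x).
\]
Hence $\E\varphi(X_T)\ge(1-4/a^2)^T\varphi(0)$. Now \eqref{eq:ball} follows from $\varphi\le\varphi(0)\one_{(-a,a)}$ and $1-y\ge e^{-5y/4}$ on $[0,\frac14]$.

\emph{Step 3: centering.} Let $m=\E[\hat A\Phi]$. If $\|m\|^2\le\eta T$, then \eqref{eq:second} gives variance at least $\eta T\ge c^2T$. Otherwise put $a=\frac12\sqrt{\eta T}\ge4$ and $X_t=\langle\Phi_t,m\rangle/\|m\|$. On the event $|X_T|<a$,
\[
  \|\hat A\Phi-m\|\ge\|m\|-|\hat AX_T|\ge a .
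\]
By \eqref{eq:ball}, the variance is at least $a^2e^{-5T/a^2}=c^2T$.
\end{proof}

\subsection{Structural scaling}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\|\gturn\|\le\sum_t|A_t|$, so $\Var[\gturn]\le T\rho_1$. Under the Gram condition $\|\gturn\|^2\le\Lambda\sum_tA_t^2$, so $\Var[\gturn]\le\Lambda T\rho_2$. Lemmas~\ref{lem:density} and~\ref{lem:linear} give (i) and (ii). For (iii), write $v=T\rho_2$ and $D=\sqrt{T\rho_1}$.

\emph{Step 1: an aligned score.} At each state $s$, list the supported actions by decreasing advantage. Let $U_s$ be the shortest initial segment of probability $p_s\ge\alpha$. No action has probability above $1-2\alpha$, so $p_s\le1-\alpha$. Put
\[
  w(s,a)=\one\{a\in U_s\}-p_s .
\]
This score is centered, $\alpha\le|w|\le1$, and its variance is $p_s(1-p_s)\ge\alpha/2$.

Let $X_t=A_tw(s_t,a_t)$, $\mu_t=\E[X_t\mid s_t]$ and $h_t=\E[|A_t|\mid s_t]$. We claim that
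\begin{equation}
  \mu_t\ge\alpha h_t/2 .
  \label{eq:align}
\end{equation}
Condition on $s_t=s$. Then $\mu_t=\E[A_t\one_{U_s}]=\E[-A_t\one_{U_s^c}]$, and the positive and negative parts of $A_t$ both have mean $h_t/2$. If $A_t>0$ throughout $U_s$, its average over $U_s$ is at least its average over $\{A_t>0\}$, which is at least $h_t/2$. Otherwise $U_s^c$ consists of the lowest values in $\{A_t\le0\}$, and the average of $-A_t$ over $U_s^c$ is at least $h_t/2$ for the same reason. Both sets have probability at least $\alpha$, which proves \eqref{eq:align}.

\emph{Step 2: sign patterns.} For a map $\nu$ from states to $\{\pm1\}$, use the scores $\nu(s)w(s,a)$. The turn-level estimator is then $Y_\nu=\sum_t\nu(s_t)X_t$. The states of a trajectory are distinct, so the average of $\E Y_\nu^2$ over all patterns is
\[
  \sum_t\E X_t^2\in[\alpha^2v,\,v].
\]
Thus some pattern $\nu^0$ has $\Var[Y_{\nu^0}]\le v$. Also, $M=\max_\nu\|Y_\nu\|_2$ satisfies $M^2\ge\sum_t\E X_t^2\ge\alpha^2v$.

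The sums $\sum_t(|A_t|-h_t)$ and $\sum_t(X_t-\mu_t)$ have orthogonal increments, so their $L^2$ norms are at most $\sqrt v$ and $M$ respectively. With \eqref{eq:align},
\[
  \frac\alpha2(D-\sqrt v)\le\frac\alpha2\Big\|\sum_th_t\Big\|_2\le\Big\|\sum_t\mu_t\Big\|_2\le\Big\|\sum_tX_t\Big\|_2+M\le2M .
\]
Since $\sqrt v\le M/\alpha$, we obtain $M\ge\alpha D/5$.

\emph{Step 3: from second moment to variance.} Let $Y=Y_\nu$ attain $M$. Put $\xi=1$ if $a_0\in U_{s_0}$, and $\xi=-1$ otherwise. Every later state determines $\xi$, and $X_0=0$ because the first turn is routine. So $\xi Y$ also comes from a sign pattern. Each value of $\xi$ has probability at most $1-\alpha$, and Cauchy--Schwarz gives
\[
  (\E Y)^2+(\E[\xi Y])^2=2\sum_{x=\pm1}\big(\E[Y\one\{\xi=x\}]\big)^2\le2(1-\alpha)M^2 .
\]
Hence $\Var[Y]+\Var[\xi Y]\ge2\alpha M^2$. Some pattern $\nu^1$ therefore has standard deviation at least $kD$, where $k=\alpha^{3/2}/5$.

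\emph{Step 4: interpolation.} Let $y=\sqrt{Tr}\in[\sqrt v,D]$. Move from $\nu^0$ to $\nu^1$ one sign at a time. Each state belongs to a single turn $t$, so a step changes the standard deviation by at most $2\|X_t\|_2\le2\sqrt v$. The first pattern on this path with standard deviation at least $ky$ has standard deviation at most $\max\{\sqrt v,\,ky+2\sqrt v\}\le3y$.

Since $v>0$, \eqref{eq:align} lets us make the signal nonzero. A small enough change keeps the score variance at least $\alpha/4\ge\lambda$, and keeps the standard deviation in $[\alpha^{3/2}y/6,\,4y]$. Lemma~\ref{lem:linear} completes the proof.
\end{proof}

\subsection{Approximately routine states}
\label{app:approx}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Lemma~\ref{lem:density} gives $\rho_1\le3\rho(\varepsilon)+2\varepsilon^2T$, so the lower bound follows from Theorem~\ref{thm:main}(i).

For the converse, let actions be uniform on $\{\pm1\}$. Fix $1\le n\le T-1$ and $0<\delta\le1/(8\sqrt n)$. A number $x$ starts at $\frac12$. At turns $1,\dots,n$ it moves by $\delta a_t$, provided that $|x-\frac12|<\frac14$. The final transition draws $R\sim\mathrm{Bernoulli}(x)$. Then $x$ is the value of the current state, $J=\frac12$, and turn $0$ is routine.

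By the $L^2$ maximal inequality, $|x-\frac12|$ reaches $\frac14$ with probability at most $16n\delta^2\le\frac14$. Otherwise $\sum_t|A_t|=n\delta$. Thus $T\rho_1\ge\frac34n^2\delta^2$.

If $r\ge\varepsilon^2T$, take $n=\min\{\lfloor rT\rfloor,T-1\}\ge rT/2$ and $\delta=1/(8\sqrt n)$. At most $rT$ turns are critical, and $\rho_1\ge3r/512$. If $r<\varepsilon^2T$, take $n=T-1$ and $\delta=\varepsilon/8$. At every state the two return laws are within $\varepsilon/4$ in total variation, so $\rho(\varepsilon)=0$, while $\rho_1\ge3\varepsilon^2T/1024$.

In both cases $\rho_1\ge\frac3{2048}(r+\varepsilon^2T)$. Apply Theorem~\ref{thm:main}(iii) with $\alpha=\frac14$ at the endpoint $\rho_1$.
\end{proof}

\subsection{Explicit SNR inequality}
\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $\E[\hat A\mid\tau]=\beta(R-b)$ and $q=\E(R-b)^2=\Var[R]+(J-b)^2$. Since $\nabla J\neq0$, we have $\Var[R]>0$. Let $\PP^+$ be the law on trajectories with density $(R-b)^2/q$. By Cauchy--Schwarz,
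\[
  (R-b)^2\le(1+|J-b|)^2\le\Big(\frac1{\Var[R]}+1\Big)q ,
\]
so $\KL(\PP^+\|\PP)\le L$. Under $\PP^+$ the action law is
\[
  \pi^+(a\mid s)=\pi(a\mid s)\,\frac{\E[(R-b)^2\mid s,a]}{\E[(R-b)^2\mid s]},
\]
which equals $\pi(a\mid s)$ at routine states.

Let $k_t=\KL(\pi^+(\cdot\mid s_t)\|\pi(\cdot\mid s_t))$ and $m_t=\E^+[u_t\mid s_t]$. The chain rule gives $\E^+\sum_tk_t\le L$, because the terms for the initial state and the transitions are nonnegative. Pinsker's inequality gives
\[
  \|m_t\|\le\|\pi^+(\cdot\mid s_t)-\pi(\cdot\mid s_t)\|_1\le\sqrt{2k_t}.
\]
At most $C$ of the $m_t$ are nonzero, so $\E^+\|\sum_tm_t\|^2\le2CL$.

The increments $u_t-m_t$ are orthogonal under $\PP^+$. At each of the at least $T-C$ routine turns, their conditional second moment is at least $\lambda$. The triangle inequality in $L^2(\PP^+)$ yields
\[
  (\E^+\|\Phi\|^2)^{1/2}\ge\sqrt{\lambda(T-C)}-\sqrt{2CL}=\ell\sqrt C .
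\]
On the other hand, $\E\|\gturn\|^2\le C\,\E\sum_tA_t^2\le C\,\Var[R]$ by \eqref{eq:budget}. By Jensen's inequality,
\[
  \E\|\gtraj\|^2\ge\beta^2q\,\E^+\|\Phi\|^2\ge\beta^2\ell^2\,\E\|\gturn\|^2 .
\]
Subtracting $\beta^2\|\nabla J\|^2$ and using $\ell\ge1$ gives $\Var[\gtraj]\ge\beta^2\ell^2\Var[\gturn]$. As $\kappa=|\beta|$, this is the claimed inequality.

\emph{The extremal family.} Let $d=2$ and $n=T-C\ge1$, with actions uniform on $\{\pm1\}$. For $t<n$ use the classical tangential walk: $u_t=\sqrt\lambda\,a_te_t$, where $e_t$ is a unit vector determined by $s_t$ and orthogonal to $\Phi_t$. Then $\|\Phi_n\|^2=\lambda n$, and the unit vector $e=\Phi_n/\sqrt{\lambda n}$ has mean zero. For $t\ge n$ use $u_t=a_te$.

Let $S$ be the sum of the last $C$ actions, and let $R=\one\{S=-j\}$ for an integer $j$. The first $n$ turns are routine, and
\[
  \gtraj=(R-J)(\sqrt{\lambda n}+S)\,e,\qquad \gturn=Ye,\qquad Y=\sum_{t\ge n}A_ta_t .
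\]
The scalar factors are independent of $e$. So both estimators are centered, and their variances are the second moments of these factors. We compute $\Gamma$ and then make the signal nonzero at a critical state of the last turn. Since $\kappa=1$, the resulting SNR ratio is arbitrarily close to $\Gamma$.

\emph{Part (a).} Take $C=j=1$. Then $Y=-\frac12$ and $(R-J)^2=\frac14$, so $\Gamma^2=\lambda(T-1)+1$.

\emph{Part (b).} Let $T\to\infty$ with $C=\lfloor T^{3/4}\rfloor$. Choose $j\equiv C\pmod2$ with $|j-\sqrt{\lambda n}|\le1$. Let $I$ be the relative entropy of $\mathrm{Bernoulli}(\frac12-\frac j{2C})$ with respect to $\mathrm{Bernoulli}(\frac12)$. The type-class estimate \citep[Theorem~11.1.4]{cover} states that
\[
  (C+1)^{-1}e^{-CI}\le J\le e^{-CI}.
\]
Since $j/C\to0$, we have $CI=(1+o(1))j^2/(2C)=(1+o(1))\lambda T/(2C)$, which dominates $\log T$. Therefore $\rmax L\to\lambda/2$ and $JT\to0$.

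On success $\|\Phi\|\le1$, so $\Var[\gtraj]\le J+J^2T$. To bound $\E Y^2$ from below, note that $A_ta_t=\frac12(Q^\pi(s_t,1)-Q^\pi(s_t,-1))$ is determined by $s_t$. Condition on $s_{T-2}$, and let $x=\sum_{t=n}^{T-3}a_t$. Only the last term of $Y$ remains random, and it equals
\[
  \tfrac12\big(\one\{x+a_{T-2}+1=-j\}-\one\{x+a_{T-2}-1=-j\}\big).
\]
If $x=-j$, its variance is $\frac14$ and $V^\pi(s_{T-2})=\frac12$. If $x=-j\pm2$, its variance is $\frac1{16}$ and $V^\pi(s_{T-2})=\frac14$. In all other cases $V^\pi(s_{T-2})=0$. Hence
\[
  \E Y^2\ge\E\,\Var[Y\mid s_{T-2}]\ge\tfrac14\E V^\pi(s_{T-2})=J/4 ,
\]
and $\Gamma^2\le4(1+JT)<9$ for large $T$.

Part (a) shows that the coefficient of the first term of $\ell$ cannot be increased. If $\sqrt{2L}$ were replaced by $\sqrt{c'L}$ with $c'<2$, then $\ell$ would diverge along the sequence in (b), a contradiction.
\end{proof}

\subsection{Leading-order variance}
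\label{app:leading}

\begin{proof}[Proof of Proposition~\ref{prop:leading}]
Put $\Delta=\sqrt{T\rdist}\le\frac12\sqrt T$, $b_t=b(s_t)$ and $\Psi_t=\sum_{r<t}b_ru_r$. Condition on the other rollouts, so that $\hat A=f(R)$ with $|f|\le1$. The definition of $\rdist$, applied to $f^2$ and $(1+f)/2$, gives
\[
  \Big\|\sum_t|A_t^{f^2}|\Big\|_2\le\Delta,\qquad\Big\|\sum_t|A_t^f|\Big\|_2\le2\Delta .
\]
By \eqref{eq:transfer}, the off-diagonal part of $\E\|\hat g_b\|^2$ is
\[
  2\sum_t\E\big[(f(R)-b_t)\langle u_t,f(R)\Phi_t-\Psi_t\rangle\big]
  =2\sum_t\E\big[A_t^{f^2}\langle u_t,\Phi_t\rangle-A_t^f\langle u_t,\Psi_t+b_t\Phi_t\rangle\big].
\]
Doob's inequality bounds the $L^2$ norms of $\max_t\|\Phi_t\|$ and $\max_t\|\Psi_t\|$ by $2\sqrt T$. By Cauchy--Schwarz, the two terms contribute at most $4\Delta\sqrt T$ and $16\Delta\sqrt T$ in absolute value. The second is absent when $b=0$.

The conditional mean of $\hat g_b$ is $\E\sum_tA_t^fu_t$, of norm at most $2\Delta$. These bounds survive averaging over the other rollouts. In particular $\|\E\hat g_b\|^2\le4\Delta^2\le2\Delta\sqrt T$. Adding the contributions gives the constants $22$ and $6$.
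\end{proof}

\subsection{Imperfect critic proof}
\label{app:critic}

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
In case (i) the mean squared error equals $\Var[\gturn]+T\sigma^2\le T(\rho_1+\sigma^2)$. In case (ii), $\E\|Z\|^2\le T^2\sigma^2$ by Cauchy--Schwarz, so the error is at most $2T\rho_1+2T^2\sigma^2$. Lemma~\ref{lem:linear} gives both lower bounds.

For tightness, use the parametrization from Appendix~\ref{app:main} with $r=\rho_1$. It has $\Var[\gturn]\ge\alpha^3T\rho_1/36$ and $\Var[\gtraj]\le T$, which settles (i). For (ii), take $\zeta_t=\pm\sigma u_t$, with one deterministic sign chosen so that $\E[(\gturn-\nabla J)Z]\ge0$. Then $\E Z^2\ge(\sigma\,\E\sum_tu_t^2)^2\ge\lambda^2\sigma^2T^2$. The error is therefore at least $\alpha^3T\rho_1/36+\lambda^2\sigma^2T^2$.
\end{proof}

\section{Diluted Doors computation}
\label{app:doors}

\begin{proof}[Proof of Proposition~\ref{prop:doors}]
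The actions are independent. The score is $u_t=W_t^\top(\mathbf e_{a_t}-\one/K)$, so $\|u_t\|^2=1-1/K$. At a critical depth with correct door $a_t^*$,
\[
  A_t=\frac{\one\{a_t=a_t^*\}-1/K}{C},\qquad
  \gamma_t=\frac{W_t^\top(\mathbf e_{a_t^*}-\one/K)}{KC},
\]
and both vanish at the other depths. We have $R-J=\sum_tA_t$. With $v=\Var[R]=(1-1/K)/(KC)$, it follows that $\sum_t\|\gamma_t\|^2=v/K$. By independence,
\[
  \Var[\gturn]=v(1-1/K)-v/K=v(K-2)/K .
\]
For $t\ne r$, independence and centering give $\E[(R-J)^2\langle u_t,u_r\rangle]=2\langle\gamma_t,\gamma_r\rangle$. Since $\|\nabla J\|^2=\chi v/K$,
\[
  \Var[\gtraj]=vT\Big(1-\frac1K\Big)+\frac{2(\chi-1)v}K-\frac{\chi v}K=\frac vK\big((K-1)T+\chi-2\big).
\]
Dividing gives the formula. With separate logits the $\gamma_t$ are orthogonal, so $\chi=1$.
\end{proof}

\end{document}
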